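\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{\textbf{Simultaneous diagonalization via congruence of $m$ real
symmetric matrices by splitting off kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C_1,\ldots,C_m$ be real symmetric matrices of order $n$. Nguyen, Nguyen,
Le and Sheu showed how to decide whether a single congruence makes all of them
diagonal, and how to construct it. We give a short proof of their results from
one elementary lemma: the kernel of any linear combination of the $C_i$ must
split off, and the problem then passes to the two pieces. Repeating this step
already solves the problem. It needs no linear combination of maximal rank, no
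commutativity test and no simultaneous diagonalization via similarity, and it
treats singular and nonsingular collections alike. The same lemma gives their
criterion for nonsingular collections and their main theorem on singular
collections, which they state without proof.
\end{abstract}

\section{Introduction}

Write $\mathcal S^n$ for the set of real symmetric matrices of order $n$. A
collection $\cC=\{C_1,\ldots,C_m\}\subset\mathcal S^n$, $m\ge2$, is
\emph{simultaneously diagonalizable via congruence} (SDC) if some invertible
real matrix $R$ makes every $R^TC_iR$ diagonal. Hiriart-Urruty \cite{HU} listed
the search for checkable conditions among his open problems in optimization.
The property matters there because it makes a quadratic program separable,
which in some cases leads to an exact convex reformulation \cite{BH,JL}.

For two matrices the subject is classical. Sufficient conditions follow from
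the theorem of Finsler \cite{Finsler} and Calabi \cite{Calabi}, and
characterizations appear in Greub \cite{Greub} and Becker \cite{Becker}. Jiang
and Li \cite{JL} gave a procedure for pairs, and for larger collections under a
semidefiniteness assumption. Nguyen, Nguyen, Le and Sheu \cite{NNLS} then
treated every collection. Their solution has two parts: a criterion for the
case where $C_1$ is invertible \cite[Theorems 1 and 2]{NNLS}, and a reduction
of the remaining case to this one \cite[Theorem 3]{NNLS}. They reach the
reduction for $m=3$ through twelve lemmas and omit the induction for larger
$m$.

Other solutions were given by Bustamante, Mellon and Velasco \cite{BMV} for
complex symmetric matrices, by Le and Nguyen \cite{LN} for Hermitian and real
ones, and by Cabrera Casado et al.\ \cite{CGMM} over general fields. The most
concise version we know is that of Wang and Jiang
\cite[Propositions 1, 2 and Lemma 2]{WJ}. Over $\R$ or $\mathbb C$ these papers
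share a route with four stages:
\begin{itemize}
\item[(a)] show that the common kernel can be discarded;
\item[(b)] find a linear combination $S$ of maximal rank, which must now be
invertible;
\item[(c)] apply the theorem on commuting diagonalizable matrices to the
$S^{-1}C_i$;
\item[(d)] turn the common eigenbasis into a diagonalizing congruence.
\end{itemize}
There are also a criterion by semidefinite programming \cite{LN} and a
recursive method of Fang, Huang and Huang \cite{FHH}, which solves nonlinear
equations for idempotents of a Jordan algebra.

In this paper one step replaces the four stages. The observation behind it is
that a \emph{singular} linear combination is more useful than an invertible
one. In an SDC collection any two independent members supply a nonzero one, and
its kernel cuts the problem into two smaller problems (Lemma \ref{split}). The
complete solution consists of this lemma and the few lines that prove Theorem
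\ref{alg}. Beyond Gaussian elimination, it uses only the fact that one
symmetric matrix is congruent to a diagonal matrix.

The ingredients have precedents. Splitting along $\ker C_1$ underlies the
treatment of two singular matrices in \cite{JL}. The closest precedent for
Lemma \ref{split} is \cite[Section 4]{CGMM}, where the same projection argument
removes the common kernel and degenerate families are decomposed further. We
therefore claim no priority for the lemma as an isolated fact. Our proof of
Theorem \ref{ns} is a compressed form of the eigenspace argument of \cite{NNLS}
and of Gomes \cite{Gomes}, who also argues by induction on the dimension. What
we contribute is the use of the lemma for an arbitrary singular combination as
the \emph{only} step of the solution, and the resulting direct proof of
\cite[Theorem 3]{NNLS} for every $m$.

As in \cite{NNLS}, a collection is called \emph{nonsingular} if one of its
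members is invertible, and \emph{singular} otherwise. Section 2 contains the
lemma and the criterion for nonsingular collections. Section 3 contains the
algorithm and the reduction theorem, neither of which depends on that
criterion. Section 4 returns to optimization.

\section{The SDC problem for a nonsingular collection}

When $C_1$ is invertible, the conditions to be considered are
\begin{itemize}
\item[(N1)] $C_1^{-1}C_i$ is similar to a real diagonal matrix for
$2\le i\le m$;
\item[(N2)] $C_jC_1^{-1}C_i$ is symmetric for $2\le i<j\le m$.
\end{itemize}
We first fix the terminology and prove the lemma. Both apply to every
collection, singular or not.

Call $x,y\in\R^n$ \emph{orthogonal} if $x^TC_iy=0$ for \emph{all} $i$. The word
has no other meaning in this paper. Looking at the columns of $R$, we see that
$\cC$ is SDC exactly when $\R^n$ has an orthogonal basis. If the columns of $U$
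form a basis of a subspace $V$, put $\cC|_V=\{U^TC_1U,\ldots,U^TC_mU\}$. This
collection is SDC exactly when $V$ has an orthogonal basis (the empty one if
$V=0$). Finally, $V^\perp$ is the subspace of vectors orthogonal to all of $V$.
In general $V\cap V^\perp$ need not be zero, and $V+V^\perp$ need not be
$\R^n$.

\begin{lem}\label{split}
Let $S$ be a linear combination of $C_1,\ldots,C_m$, and let $K=\ker S$.
\begin{itemize}
\item[(i)] If $\cC$ is SDC, then $K+K^\perp=\R^n$.
\item[(ii)] If $\R^n=K\oplus W$ with $W\subset K^\perp$, then $\cC$ is SDC if
and only if both $\cC|_K$ and $\cC|_W$ are SDC.
\end{itemize}
\end{lem}

\begin{proof}
Let $v_1,\ldots,v_n$ be an orthogonal basis. The form $x^TSy$ is diagonal in
this basis, so $K$ is spanned by those $v_k$ with $v_k^TSv_k=0$, say
$v_{p+1},\ldots,v_n$. Hence $\cC|_K$ is SDC. Also
$v_1,\ldots,v_p\in K^\perp$, which gives (i).

Given $W$ as in (ii), let $w_1,\ldots,w_p$ be the projections of
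$v_1,\ldots,v_p$ onto $W$ along $K$. They form a basis of $W$. For distinct
$k,l\le p$, both $w_k$ and $v_l$ are orthogonal to $K$, so
\[
w_k^TC_iw_l=w_k^TC_iv_l=v_k^TC_iv_l=0\qquad(1\le i\le m).
\]
Hence $\cC|_W$ is SDC. Conversely, orthogonal bases of $K$ and $W$ together
form an orthogonal basis of $\R^n$.
\end{proof}

\begin{thm}[{\cite[Theorems 1 and 2]{NNLS}}]\label{ns}
Let $C_1$ be invertible. Then $\cC$ is SDC if and only if {\rm(N1)} and
{\rm(N2)} hold.
\end{thm}

\begin{proof}
A congruence of $\cC$ changes $C_1^{-1}C_i$ by a similarity and
$C_jC_1^{-1}C_i$ by a congruence, so it preserves both conditions. Diagonal
matrices satisfy them, and necessity follows.

For sufficiency we use induction on $n$. If every $C_i$ is a multiple of $C_1$,
as happens for $n=1$, diagonalize $C_1$. Otherwise take a $C_i$ that is not,
let $\lambda$ be an eigenvalue of $C_1^{-1}C_i$, and put $S=C_i-\lambda C_1$.
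By (N1), $C_1^{-1}S$ is real diagonalizable, singular and nonzero. So $\R^n$ is
the direct sum of its kernel $K=\ker S$ and its range $W$, both nonzero. By
(N2), $SC_1^{-1}C_j=C_jC_1^{-1}S$ for every $j$, whence
\[
(C_1^{-1}Sy)^TC_jx=y^TC_jC_1^{-1}Sx=0\qquad(x\in K,\ y\in\R^n).
\]
Thus $W\subset K^\perp$, and all the $C_j$ are block diagonal in a basis
adapted to $K\oplus W$. Invertibility, symmetry and real diagonalizability pass
from a block diagonal matrix to its blocks. So $\cC|_K$ and $\cC|_W$ satisfy
the hypotheses, and they are SDC by induction. Now apply Lemma
\ref{split}(ii).
\end{proof}

\begin{rem}
In \cite[Theorem 1]{NNLS} the conclusion is also written as
$R^TC_iR=\diag(\alpha^i_1A_1,\ldots,\alpha^i_sA_s)$, with invertible symmetric
blocks $A_t$ and $\alpha^1_t=1$. Any diagonalizing $R$ gives this form, with
blocks of order one.
\end{rem}

\section{The SDC problem for a singular collection}

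For Lemma \ref{split} a singular member of $\cC$ is no obstacle, since it is a
ready-made choice of $S$. The following procedure accepts any collection.

\medskip
\noindent\textbf{Algorithm.}
\begin{enumerate}
\item If all the members are multiples of one matrix, return a basis that
diagonalizes this matrix via congruence.
\item Otherwise take two linearly independent members $A,B$. If $A$ is
singular, put $S=A$. If not, put $S=B-\lambda A$, where $\lambda$ is a real
root of $\det(B-\lambda A)$; if there is no real root, stop and report ``not
SDC''.
\item Let $K=\ker S$. If $K+K^\perp\ne\R^n$, stop and report ``not SDC''.
Otherwise extend a basis of $K$ to a basis of $\R^n$ by vectors of $K^\perp$,
and let $W$ be the span of the added vectors. Run the algorithm on $\cC|_K$ and
on $\cC|_W$, and return the union of the resulting bases of $K$ and $W$.
\end{enumerate}

\begin{thm}\label{alg}
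Whatever choices are made, the algorithm returns an orthogonal basis if $\cC$
is SDC, and reports ``not SDC'' otherwise. It reaches Step 2 at most $n-1$
times.
\end{thm}

\begin{proof}
Use induction on $n$. Step 1 is clearly correct and covers $n=1$. A stop in
Step 2 is correct: if one congruence takes $A$ and $B$ to $\diag(a_k)$ and
$\diag(b_k)$, and $A$ is invertible, then $b_1/a_1$ is a real root. A stop in
Step 3 is correct by Lemma \ref{split}(i). In the remaining case $K$ and $W$
are nonzero, because $S$ is singular and nonzero. By induction the two
recursive calls answer correctly, and by Lemma \ref{split}(ii) so does the
present one. Step 2 is reached at most $1+(\dim K-1)+(\dim W-1)=n-1$ times.
\end{proof}

\begin{rem}
The single test in Step 3 catches three obstructions that are usually examined
separately. Consider the collections of quadratic forms
\[
\{x_2^2,\ x_1x_2\},\qquad \{x_2^2,\ x_1^2+x_2^2,\ x_1x_2\},\qquad
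\{x_1x_2,\ x_1x_3\}.
\]
With the second member in the role of $C_1$, the first collection violates (N1)
and the second violates (N2). The third has no common null vector and yet no
invertible combination. Take $S$ to be the first member in each case. Then
$K+K^\perp$ is $\{x_2=0\}$, $\{x_2=0\}$ and $\{x_1=0\}$, respectively.
\end{rem}

We come to the main theorem of \cite{NNLS}. Its normal form is obtained by
completing a square, as in \cite{JL,NNLS}, and its equivalences amount to one
application of Lemma \ref{split}. Blocks with no rows or no columns are absent
and count as zero.

\begin{thm}[{\cite[Theorem 3]{NNLS}}]\label{main}
Suppose that $C_1,\ldots,C_{m-1}$ are SDC. There are an invertible matrix $Q$,
positive numbers $\mu_1,\ldots,\mu_{m-2}$ and integers $p,s\ge0$ with
$p+s\le n$ such that, with $B_1=C_1$ and $B_{i+1}=\mu_iB_i+C_{i+1}$,
\begin{align*}
\bar C_i&:=Q^TB_iQ=\diag(C_{i1},0_{n-p})\qquad(1\le i\le m-1),\\
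\bar C_m&:=Q^TC_mQ=
\begin{pmatrix}C_{m1}&0&C_{m5}\\0&C_{m6}&0\\C_{m5}^T&0&0_{n-p-s}\end{pmatrix}.
\end{align*}
Here $C_{11},\ldots,C_{(m-1)1}$ are diagonal of order $p$, the last of them is
invertible, $C_{m1}\in\mathcal S^p$, and $C_{m6}$ is invertible and diagonal of
order $s$. For any such normal form, these statements are equivalent:
\begin{itemize}
\item[(i)] $C_1,\ldots,C_m$ are SDC;
\item[(ii)] $\bar C_1,\ldots,\bar C_m$ are SDC;
\item[(iii)] $C_{m5}=0$, and the nonsingular collection
$\{C_{11},\ldots,C_{m1}\}$ is SDC.
\end{itemize}
\end{thm}

\begin{proof}
\emph{The normal form.} Make $C_1,\ldots,C_{m-1}$ diagonal. Choose the $\mu_i$
in turn, each so large that no nonzero entry of $B_i$ is cancelled in
$\mu_iB_i+C_{i+1}$. Then every $B_i$ vanishes wherever $B_{m-1}$ does. List
first the $p$ coordinates at which $B_{m-1}$ is nonzero, and call them $u$. The
forms $x^TB_ix$ depend on $u$ alone. Diagonalizing $C_m$ on the subspace $u=0$
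gives coordinates $x=(u,w,z)$ in which
\[
x^TC_mx=u^TFu+2u^TGw+2u^TC_{m5}z+w^TC_{m6}w,
\]
with $C_{m6}$ invertible and diagonal. Substituting $w-C_{m6}^{-1}G^Tu$ for $w$
removes the term $2u^TGw$, replaces $F$ by $C_{m1}=F-GC_{m6}^{-1}G^T$, and
leaves the $B_i$ unchanged.

\emph{The equivalences.} The matrices $B_1,\ldots,B_{m-1},C_m$ have the same
linear span as $\cC$, so (i) and (ii) are equivalent. Now apply Lemma
\ref{split} to $\{\bar C_1,\ldots,\bar C_m\}$ with $S=\bar C_{m-1}$. From the
normal form,
\[
K=\{(0,w,z)\},\qquad K^\perp=\{(u,0,z):C_{m5}^Tu=0\}.
\]
By part (i) of the lemma, statement (ii) forces $C_{m5}=0$. When $C_{m5}=0$,
part (ii) of the lemma applies with $W=\{(u,0,0)\}$. The restrictions to $K$
are already diagonal, and the restrictions to $W$ are $C_{11},\ldots,C_{m1}$.
So (ii) and (iii) are equivalent.
\end{proof}

\begin{rem}
The two shapes of $\bar C_m$ in \cite{NNLS} are the cases $s=0$, where $C_{m5}$
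is called $C_{m2}$, and $s>0$. The hypotheses made there, that $m\ge3$ and that
the $C_i$ are nonzero and singular, are not needed. That statement also
contains the inequality $p<n$, which must be read as $p\le n$. Indeed, in any
such normal form $n-p$ is the dimension of the common kernel of
$C_1,\ldots,C_{m-1}$, and this is zero for $m=3$, $C_1=\diag(1,0)$,
$C_2=\diag(0,1)$.
\end{rem}

The criterion in terms of a combination of maximal rank is another special case
of the lemma.

\begin{cor}[\cite{BMV,LN,WJ}]\label{maxrank}
Let $S$ have maximal rank in the linear span of $\cC$, and let $W$ be a
complement of $K=\ker S$. Then $\cC$ is SDC if and only if $K\subset\ker C_i$
for all $i$ and the nonsingular collection $\{S,C_1,\ldots,C_m\}|_W$ is SDC.
\end{cor}

\begin{proof}
If all the matrices are diagonal and $K\not\subset\ker C_i$, then $\mu S+C_i$
has larger rank than $S$ for large $\mu$. So the inclusions are necessary. When
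they hold, $K^\perp=\R^n$ and $\cC|_K$ consists of zero matrices, and Lemma
\ref{split}(ii) applies. Adjoining $S$ to $\cC$ does not change orthogonality.
\end{proof}

\begin{rem}
Lemma \ref{split} and Theorems \ref{ns} and \ref{alg} hold, with the same
proofs, over every field of characteristic other than $2$. This shows that
stage (b) has been removed and is not concealed in the argument. Over
$\mathbb F_3$ the matrices $\diag(1,0,1,1)$ and $\diag(0,1,1,-1)$ are SDC and
have no common null vector, yet all their linear combinations are singular.
\end{rem}

\section{Implications for quadratic optimization}

Consider the homogeneous quadratic program
\[
\min\ x^TC_1x\quad\text{subject to}\quad x^TC_ix\le b_i,\quad i=2,\ldots,m.
\]
By Theorem \ref{alg}, the algorithm decides whether its matrices are SDC in at
most $2n-1$ calls. Apart from the eigenvalue in Step 2, a call needs only
matrix products and Gaussian elimination. In particular, if the columns of $U$
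form a basis of $K$, then $K^\perp$ is the solution space of the linear system
$U^TC_ix=0$, $1\le i\le m$. The total cost is therefore $O(mn^4)$ arithmetic
operations and at most $n-1$ searches for a real eigenvalue. This count assumes
exact arithmetic, and we make no claim about rounding errors.

When the answer is positive, the returned basis forms the columns of a matrix
$R$ with $R^TC_iR=\diag(d_i)$, $d_i\in\R^n$. As noted in \cite{NNLS}, the
substitutions $x=Ry$ and $z_k=y_k^2$ then give the linear program
\[
\min\ d_1^Tz\quad\text{subject to}\quad z\ge0,\quad d_i^Tz\le b_i,\quad
i=2,\ldots,m.
\]
When the answer is negative, the splittings made before the stop remain valid.
They put all the $C_i$ into a common block diagonal form, so the program is
still separable in the corresponding groups of variables.

\end{document}
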